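# Minimax Rates of Least-Squares $l^q$-Regularized Regression With Non-Identical and Non-Mixing Samples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study least-squares regression with the penalty $\lambda\|f\|_K^q$, $1\le q\le2$, and strengthen a theorem of Guo and Ye in both its hypotheses and its rate. Their $\beta$-mixing condition is replaced by decay of order $k^{-\gamma}$ in the dual of a Hölder space, which admits deterministic dynamical systems. The marginal distributions need only converge on average. For source exponents $1/2\le r\le1$ we find the minimax learning exponent for every $\gamma>0$ and show that the algorithm attains it. Below an explicit threshold in $\gamma$, giving up mixing costs nothing. Above it, there is an unavoidable polynomial loss. At confidence $1-\delta$ the effective sample size is $m\delta^{1/\gamma}$, up to a factor $\log(e/\delta)$. For $r<1/2$ the earlier exponent is also strictly improved, and optimality is proved in part of that range.

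**INDEX TERMS** Regularized regression, weak dependence, empirical covering number, drift error, minimax learning rate.

## I. INTRODUCTION

This paper concerns kernel regression from dependent observations whose distributions vary in time. Let $(X,d_X)$ be a compact metric space and $Z=X\times[-M,M]$. The observation $z_i=(x_i,y_i)$, $1\le i\le m$, has law $\rho^{(i)}$. All these laws share the conditional distribution $\rho(\cdot|x)$. We estimate $f_\rho(x)=\int y\,d\rho(y|x)$ in the norm $\|\cdot\|_{\rho_X}$ of $L^2_{\rho_X}$, where $\rho_X$ is a target marginal distribution.

Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$, and write $K_x=K(x,\cdot)$. The algorithm is

$$f_{z,\lambda}\in\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^q\Big\},\qquad 1\le q\le2, \tag{1}$$

followed by the truncation $\pi_M$ of its values to $[-M,M]$.

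For independent samples, optimal rates are due to Caponnetto and De Vito [2] and, for general $q$, to Steinwart, Hush and Scovel [3]. Guo and Ye [1] treated (1) for polynomially $\beta$-mixing samples with exponentially convergent marginals. Sun and Lin [4], Ziemann *et al.* [5], and Brock and Nagler [6] gave conditions under which mixing samples retain the independent rate. Deb and Mukherjee [7] exhibited a trade-off between mixing and complexity.

Strong mixing fails for deterministic dynamics, and less is known without it. Kachaiev *et al.* [8] studied prediction for Markov chains that contract in a kernel-induced geometry. The closest result is that of Blanchard and Zadorozhnyi [9], who proved upper bounds for spectral algorithms, including (1) with $q=2$, on stationary samples. They use the case $\eta=1$ of the following coefficient, with an essential supremum in place of the expectation.

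Fix $0<s\le1$ and give $Z$ the metric $D(z,z')=\min\{1,d_X(x,x')^s+|y-y'|\}$. For $0\le\eta\le1$, let $W_\eta(\nu,\nu')$ be the infimum of $\mathbb E D^\eta$ over all couplings of $\nu$ and $\nu'$, where $D^0=\mathbf 1_{z\ne z'}$. This is the distance dual to the $\eta$-Hölder seminorm, and $W_0$ is total variation. Let $\mathcal F_j=\sigma(z_1,\dots,z_j)$, trivial for $j\le0$, and $\mathbb E_j=\mathbb E(\cdot|\mathcal F_j)$.

*Definition 1:* The sample is polynomially dependent of order $(\eta,\gamma)$, $\gamma>0$, if

$$\tau_\eta(k):=\max_{i\le m}\mathbb E\,W_\eta\big(\mathrm{Law}(z_i|\mathcal F_{i-k}),\rho^{(i)}\big)\le\beta_0k^{-\gamma},\qquad k\ge1. \tag{2}$$

This is the coefficient of Dedecker and Prieur [10] for the metric $D^\eta$. It involves only one future observation, and $\tau_1\le\tau_\eta\le\tau_0\le\beta$.

For example, let $x_i$ be a stationary orbit, under the absolutely continuous invariant measure, of a Pomeau–Manneville map of $[0,1]$ with parameter $\varsigma\in(0,1)$. Let $y_i$ be a Lipschitz function of $x_i$ plus bounded i.i.d. noise. Then $\beta(k)=1$ for all $k$. However, the reversed orbit is a Markov chain $(x_i')$ with
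$$\sup_t\mathbb E\big|\mathbb P(x'_k\le t|x'_0)-\mathbb P(x'_k\le t)\big|=O(k^{1-1/\varsigma}),$$
see [11]. Integration in $t$ gives (2) for the reversed sample, with $s=\eta=1$ and $\gamma=1/\varsigma-1$. Reversal does not affect (1).

To describe the drift, let $\|f\|_{C^s}$ be the sum of the supremum norm and the $s$-Hölder seminorm, and put

$$\bar\rho=\frac1m\sum_{i=1}^m\rho^{(i)},\qquad \Delta_m=\|\bar\rho_X-\rho_X\|_{(C^s(X))^*}.$$

The exponential convergence assumed in [1] implies $\Delta_m=O(1/m)$.

Our aim is the best possible rate under (2). Section II states the upper and lower bounds and decomposes the error. Section III estimates the parts, Section IV proves the theorems, and Section V lists what remains open.

## II. MAIN RESULTS AND ERROR DECOMPOSITION

We keep the kernel and capacity conditions of [1]. For some $\kappa\ge1$, $\kappa_s,c_p>0$ and $0<p<2$,

$$\|K_x\|_K\le\kappa,\qquad\|K_x-K_{x'}\|_K\le\kappa_sd_X(x,x')^s,\qquad\log\mathcal N_2(B_1,\epsilon)\le c_p\epsilon^{-p}\quad(\epsilon>0). \tag{3}$$

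Here $B_1$ is the unit ball of $\mathcal H_K$, and $\mathcal N_2$ is the supremum of its $L^2$ covering numbers over all empirical measures. With $L_K$ the integral operator of $K$ on $L^2_{\rho_X}$, we assume

$$f_\rho=L_K^rg_\rho\ \text{ in }L^2_{\rho_X},\qquad\|g_\rho\|_{\rho_X}\le G,\qquad\|f_\rho\|_{C^s}\le G,\qquad0<r\le1. \tag{4}$$

The Hölder bound follows from the condition on $\rho(\cdot|x)$ in [1]. A source condition with $r>1$ implies one with $r=1$.

Set
$$\chi=\frac{2-p}4,\qquad a=\max\{1-2r,0\},\qquad\gamma_*=\frac{2(1-\eta\chi)}p>1,$$
and let $\Lambda=\max\{\Lambda_1,\Lambda_2\}$, where

$$\Lambda_1=2r+\frac p2+\frac{\eta\chi}\gamma,\qquad
\Lambda_2=\begin{cases}\max\big\{2r+\frac1\gamma,\ (r+\frac12)(1+\frac1\gamma)\big\},&r\ge\frac12,\\[4pt](1+\frac1\gamma)(1-2a\chi)+\frac{\eta a\chi}\gamma,&r<\frac12.\end{cases}$$

**Theorem 1:** Assume (2)–(4) with $\gamma\notin\{1,\gamma_*\}$. There are constants $A,C\ge1$ with the following property. Let $0<\delta<1$ and $n=m\delta^{1/\gamma}/\log(e/\delta)$. Let $\mu\in(0,1]$ satisfy

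$$n\ge A\mu^{-\Lambda},\qquad\Delta_m\le\mu^{\max\{1,r+1/2\}},\qquad\text{and, if }r<\tfrac12,\quad n\ge A\mu^{-\Lambda_2}\log(e/\mu). \tag{5}$$

Take $\lambda=\mu^{1-a(2-q)/2}$. Then, with confidence $1-\delta$,

$$\|\pi_M(f_{z,\lambda})-f_\rho\|_{\rho_X}^2\le C\,\Gamma^2\mu^{2r},\qquad\Gamma=\min\big\{\delta^{-1},\,1+\mu^{-1}n^{-\gamma/(\gamma+1)}\big\}. \tag{6}$$

The constants depend only on $q$, $M$ and the parameters in (2)–(4). If $q<2$, $r>1/2$ and $\|f_\rho\|_{\rho_X}\neq0$, then $C$ also depends on a lower bound for $\|f_\rho\|_{\rho_X}$.

For $r\ge1/2$ we have $\Lambda\ge1+1/\gamma$, so $\Gamma\le2$. The smallest admissible $\mu$ then gives

$$\|\pi_M(f_{z,\lambda})-f_\rho\|_{\rho_X}^2\le C\Big(\frac{\log(e/\delta)}{m\delta^{1/\gamma}}\Big)^{\theta}+C\Delta_m^{4r/(2r+1)}, \tag{7}$$

where

$$\theta=\frac{2r}\Lambda=\begin{cases}\dfrac{4r\gamma}{(2r+1)(\gamma+1)},&\gamma\le1,\\[8pt]\dfrac{2r\gamma}{2r\gamma+1},&1\le\gamma\le\gamma_*,\\[8pt]\dfrac{2r}{2r+p/2+\eta(2-p)/(4\gamma)},&\gamma\ge\gamma_*.\end{cases}$$

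If no $\mu$ is admissible, (7) is trivial. The drift does not affect its order when $\Delta_m=O(m^{-\gamma/(\gamma+1)})$. For $\gamma\in\{1,\gamma_*\}$, one applies the theorem with a slightly smaller $\gamma$, at an arbitrarily small loss in the exponents.

**Theorem 2:** Let $0<p<2$, $0\le\eta\le1$ and $\gamma,\beta_0>0$. Suppose that $1/2\le r\le1$, or that $\chi\le r<1/2$ and $\Lambda_1\ge\Lambda_2$. There are $X,K$ satisfying (3) with $s=1$, and constants $G,c>0$, with the following property. For every $m$, every $0<\delta\le1/8$ and every estimator $\hat f$, some strictly stationary process with $M=1$, $\Delta_m=0$ and $\|f_\rho\|_{\rho_X}^2\ge1/3$ satisfies (2), (4) and

$$\mathbb P\Big(\|\hat f-f_\rho\|_{\rho_X}^2\ge c\min\big\{1,(m\delta^{1/\gamma})^{-2r/\Lambda}\big\}\Big)>\delta. \tag{8}$$

For $\eta=0$ and $\delta=1/8$, this process also satisfies $\beta(k)\le\beta_0k^{-\gamma}$.

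Thus $\theta$ is the minimax exponent for $r\ge1/2$. If $\gamma\le1/p+1/2$, it is the same under the weakest condition, $\eta=1$, as under $\beta$-mixing. For larger $\gamma$, the case $\eta=1$ is polynomially harder.

We now compare with earlier rates. For $r\le1/2$, the exponent in [1, Theorem 1] is at most $2r\zeta/\max\{1,2r+rp+p/2\}$, where $\zeta<\gamma/(\gamma+1)$, and it does not grow beyond $r=1/2$. Under the same hypotheses and at fixed confidence, Theorem 1 gives the exponent $2r/\max\{\Lambda,1\}$, which keeps growing up to $r=1$. For $r\le1/2$ we have $\eta\chi<1$ and $\Lambda_2\le1+1/\gamma$, with equality only at $r=1/2$. Hence

$$\max\{\Lambda,1\}<(1+1/\gamma)\max\{1,2r+rp+p/2\},$$

and the improvement is strict for all parameters, even with $\eta=1$.

The small values of $\delta$ allowed in [1] are also covered. The sample size condition there implies $m\delta^{1/\gamma}\ge cm^{\zeta(1+1/\gamma)}$. Taking $\mu$ of order $n^{-1/\max\{\Lambda,1+1/\gamma\}}$ in Theorem 1 gives $\Gamma\le2$ and a bound at least as good as theirs.

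In our notation, the rate of [9] for $r\ge1/2$ has $2r+p/2+(r+1/2)/\gamma$ in place of $\Lambda$, and this is always larger. That paper assumes eigenvalue decay for one marginal only, which is weaker than the capacity condition in (3). For $r=1/2$, $p=1$, $\gamma=3$ and $q=2$, the exponents are:

| Dependence | Earlier exponent | Minimax exponent |
|---|---|---|
| $\beta$-mixing | below $3/8$ in [1] | $2/3$ |
| $\eta=1$ | $6/11$ in [9] | $12/19$ |

The error decomposition uses a function $f_*\in\mathcal H_K$ and a weight $\omega:X\to[0,1]$, both deterministic and chosen below. Pointwise,
$$|\pi_M(f_{z,\lambda})-f_\rho|\le\omega|f_{z,\lambda}-f_*|+|f_*-f_\rho|+2M(1-\omega).$$
Put
$$F=(f_*-f_\rho)^2+4M^2(1-\omega)^2,\qquad\|g\|_\omega^2=\int\omega^2g^2\,d\bar\rho_X+\mu\|g\|_K^2.$$
Then

$$\|\pi_M(f_{z,\lambda})-f_\rho\|_{\rho_X}^2\le\mathcal P+3\mathcal S+3\mathcal D, \tag{9}$$

where the drift, sample and approximation errors are

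$$\mathcal P=\int(\pi_M(f_{z,\lambda})-f_\rho)^2\,d(\rho_X-\bar\rho_X),\qquad\mathcal S=\|f_{z,\lambda}-f_*\|_\omega^2,\qquad\mathcal D=\int F\,d\bar\rho_X.$$

## III. ESTIMATES FOR THE ERROR TERMS

The hypotheses of Theorem 1 are in force, and $C,c$ denote positive constants independent of $m,\delta,\mu,A$. Put

$$R=\mu^{-a/2},\qquad u=\mu R^2=\mu^{\min\{2r,1\}},\qquad b=\kappa\mu^{a\chi}.$$

For a finite measure $\nu$ on $X$, let $T_\nu=\int K_x\otimes K_x\,d\nu$ on $\mathcal H_K$. We write $T$ when $\nu=\rho_X$ and $T_z$ when $\nu$ is the empirical measure, and set $\|g\|_z^2=\langle g,T_zg\rangle_K$. Lipschitz constants refer to $D$. In a Hilbert space, $\Pi_t$ is the projection onto the closed centered ball of radius $t$, which is a contraction. By (3), $\|g\|_{C^s}\le C\|g\|_K$.

### A. ESTIMATES FOR THE APPROXIMATION AND DRIFT ERRORS

We first choose the weight. Reducing large leverages by reweighting is an idea from matrix approximation [12]. Here the capacity condition also controls their distribution.

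**Lemma 1:** There is a measurable $\omega:X\to(0,1]$ such that, with
$$T_\omega=\int\omega^2K_x\otimes K_x\,d\bar\rho_X,\qquad\phi(x)=\sqrt\mu\,(T_\omega+\mu)^{-1/2}K_x,$$
one has $\omega=\min\{1,b/\|\phi\|_K\}$. The map $\psi=\omega\phi=\Pi_b\phi$ is $C$-Lipschitz, $\omega$ is $CR$-Lipschitz, and

$$\bar\rho_X\{\|\psi\|_K\ge t\}\le C\mu t^{-1/\chi},\qquad t>0. \tag{10}$$

If $r\ge1/2$, then $\omega\equiv1$.

*Proof:* The map sending $\omega$ to $\min\{1,b/\|\phi\|_K\}$ preserves pointwise order. Its iterates from $\omega\equiv1$ therefore decrease. They stay at least $b/\kappa$, because $\|\phi\|_K\le\kappa$. The corresponding operators converge in norm by dominated convergence, so the limit is a fixed point. For $r\ge1/2$ we have $b=\kappa$, so $\omega\equiv1$. The Lipschitz bounds follow from (3), $\|\sqrt\mu(T_\omega+\mu)^{-1/2}\|\le1$ and $1/b\le R$.

Let $\sigma_j(\nu)$ be the decreasing eigenvalues of $T_\nu$. If $\nu$ is empirical, the image of $B_1$ in $L^2_\nu$ contains a $j$-dimensional ball of radius $\sqrt{\sigma_j}$. Covering it at half that radius takes at least $2^j$ balls, so (3) gives $\sigma_j\le Cj^{-2/p}$. The law of large numbers in Hilbert–Schmidt norm extends this to all probability measures. By scaling and summation, every finite $\nu$ satisfies

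$$\sigma_j(\nu)\le C\nu(X)j^{-2/p},\qquad\operatorname{tr}\big((T_\nu+\mu)^{-1}T_\nu\big)\le C(\nu(X)/\mu)^{p/2}. \tag{11}$$

Let $E$ be the set in (10), $v=\bar\rho_X(E)$ and $d\nu=\mathbf 1_E\,\omega^2d\bar\rho_X$. Since $T_\nu\preceq T_\omega$,
$$t^2v\le\int_E\|\psi\|_K^2\,d\bar\rho_X=\mu\operatorname{tr}\big((T_\omega+\mu)^{-1}T_\nu\big)\le C\mu(v/\mu)^{p/2}.$$
As $1-p/2=2\chi$, this gives (10). ■

If $r<1/2$, take $f_*=L_K(L_K+\mu)^{-1}f_\rho$. If $r\ge1/2$, take the element $f_*=T^{r-1/2}g_*$, with $\|g_*\|_K\le G$, that equals $f_\rho$ $\rho_X$-almost everywhere. The spectral theorem gives in both cases

$$\|f_*\|_K\le CR,\qquad\|f_*-f_\rho\|_{\rho_X}^2\le Cu. \tag{12}$$

**Proposition 1:** We have $\mathcal D\le Cu$ and $\mathcal P\le C\mu(1+\|f_{z,\lambda}\|_K)$.

*Proof:* Since $\|(f_*-f_\rho)^2\|_{C^s}\le CR^2$ and $\Delta_m\le\mu$, (12) gives $\int(f_*-f_\rho)^2d\bar\rho_X\le Cu$. By (10), $\bar\rho_X\{\omega<1\}\le C\mu b^{-1/\chi}\le Cu$. This bounds $\mathcal D$. The integrand of $\mathcal P$ has $C^s$ norm at most $C(1+\|f_{z,\lambda}\|_K)$. ■

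### B. ESTIMATES FOR THE SAMPLE ERROR

Condition (2) does not supply independent blocks, so we use martingales. The next lemma is a variant of the deviation inequality of Dedecker and Merlevède [13, Proposition 5.1] that retains the size $v$ of the summands.

**Lemma 2:** Let $\xi$ be a measurable map from $Z$ to a separable Hilbert space. Suppose that $\|\xi\|\le1$, $\int\|\xi\|\,d\bar\rho\le v\le1$, and $\|\xi(z)-\xi(z')\|\le BD(z,z')^\eta$ with $B\ge1$. For any $0<\delta<1$, put $N=m(\delta/B)^{1/\gamma}/\log(e/\delta)$. With probability at least $1-C\delta$,

$$\Big\|\frac1m\sum_i\xi(z_i)-\int\xi\,d\bar\rho\Big\|\le C\Big(N^{-\frac\gamma{\gamma+1}}+\mathbf 1_{\gamma>1}\sqrt{v^{1-1/\gamma}/N}\Big)\le C'\big(v+N^{-\frac\gamma{\gamma+1}}\big).$$

*Proof:* We may assume $N\ge1$. Write $\xi_i=\xi(z_i)$. By (2),

$$\mathbb E\|\mathbb E_{i-k}\xi_i-\mathbb E\xi_i\|\le\beta_0Bk^{-\gamma}, \tag{13}$$

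and the same holds with $\|\xi_i\|$ in place of $\xi_i$. Let
$$U_k=\frac1m\sum_i(\mathbb E_{i-k}\xi_i-\mathbb E\xi_i).$$
We must bound $U_0$, and $U_k=0$ for $k\ge m$. The variables $\mathbb E_{i-k}\xi_i-\mathbb E_{i-2k}\xi_i$ are orthogonal within each residue class modulo $k$. By (13), their second moments are at most $2\beta_0Bk^{-\gamma}$. Hence

$$\mathbb E\|U_k-U_{2k}\|^2\le CBk^{1-\gamma}/m\quad(k\ge1),\qquad\text{and likewise}\quad\mathbb E\|U_0-U_1\|^2\le1/m. \tag{14}$$

Set $V=N^{-\gamma/(\gamma+1)}$ if $\gamma<1$, and $V=\max\{v,N^{-\gamma/(\gamma+1)}\}$ if $\gamma>1$. Define $w>0$ by $w^2=V^{1-1/\gamma}/N$. Then $w\le V\le1$, and it suffices to show that $\|U_0\|\le Cw$ with probability $1-C\delta$. Let $k$ be the least power of two that is at least $(B/(\delta V))^{1/\gamma}$. Then

$$Bk^{-\gamma}\le\delta V,\qquad\frac km\log\frac e\delta\le\frac{2w^2}V,\qquad\frac{Bk^{1-\gamma}}m\le2\delta w^2. \tag{15}$$

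If $\gamma<1$, then $w=V$. Summing the $L^2$ norms in (14) over the dyadic lags below $k$ gives $\mathbb E\|U_0-U_k\|^2\le C\delta w^2$. Also $\mathbb E\|U_k\|\le C\delta w$ by (13). Markov's inequality finishes this case.

If $\gamma>1$, summing over the lags $k,2k,4k,\dots$ gives $\mathbb E\|U_k\|^2\le C\delta w^2$. Put $\bar V=\frac1m\sum_i\mathbb E_{i-k}\|\xi_i\|$. By (13), (15) and Markov's inequality, $\|U_k\|\le w$ and $\bar V\le2V$ with probability $1-C\delta$.

It remains to bound $U_0-U_k$. Pinelis' inequality [14, proof of Theorem 3.2] states that, for a fixed vector $h$ and a bounded centered random vector $Y$ in a Hilbert space,
$$\mathbb E\cosh\|h+Y\|\le\cosh\|h\|\cdot\mathbb E\big(e^{\|Y\|}-\|Y\|\big).$$
For $0<t\le1/2$, apply it conditionally to $Y=t(\xi_i-\mathbb E_{i-k}\xi_i)$. As $\|Y\|\le1$, the last factor is at most $\exp(t^2\mathbb E_{i-k}\|\xi_i\|)$. Iterating along a residue class $I$ modulo $k$ gives
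$$\mathbb E\exp\Big(t\Big\|\sum_{i\in I}(\xi_i-\mathbb E_{i-k}\xi_i)\Big\|-t^2\sum_{i\in I}\mathbb E_{i-k}\|\xi_i\|\Big)\le2.$$
Jensen's inequality over the $k$ classes yields $\mathbb E\exp\big(\frac mk(t\|U_0-U_k\|-t^2\bar V)\big)\le2$. Thus, with probability $1-\delta$,
$$\|U_0-U_k\|\le t\bar V+\frac k{mt}\log\frac e\delta.$$
For $t=w/(2V)$ and $\bar V\le2V$, the right side is at most $5w$. ■

We now apply Lemma 2 at each dyadic size of $\psi$, in the spirit of the quantile method in [15]. Large values are rare by (10). Small values are common, but they decorrelate more slowly relative to their size when $\eta>0$. The threshold $\gamma_*$ is where these two effects balance.

**Proposition 2:** Let $\xi$ be a $C$-Lipschitz map from $Z$ to a separable Hilbert space, with $\|\xi(z)\|\le C\|\psi(x)\|_K$. With probability at least $1-C\delta$,

$$\Big\|\frac1m\sum_i\xi(z_i)-\int\xi\,d\bar\rho\Big\|\le CA^{-c}\mu^{r+1/2}.$$

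*Proof:* Rescale so that $\|\xi\|\le\|\psi\|_K\le b$. Let $t_l=2^{-l}b$, and let $J\ge0$ be the last index with $t_J\ge\kappa\mu^\chi$. Write $\xi=\sum_{l=0}^J\xi^{(l)}$, where
$$\xi^{(l)}=\Pi_{t_l}\xi-\Pi_{t_{l+1}}\xi\quad(l<J),\qquad\xi^{(J)}=\Pi_{t_J}\xi.$$
Each $\xi^{(l)}/t_l$ is bounded by $1$, and its increments are at most $\min\{2,CD/t_l\}\le Ct_l^{-\eta}D^\eta$. It vanishes outside a set of $\bar\rho$-measure at most $C\mu t_l^{-1/\chi}$. This follows from (10) for $l<J$ and is trivial for $l=J$.

Put $w_l=1+\min\{l,J-l\}$ and apply Lemma 2 with $\delta/w_l^2$ in place of $\delta$. The failure probabilities sum to at most $C\delta$, and $N\ge c\,n\,t_l^{\eta/\gamma}w_l^{-2-2/\gamma}$ at level $l$. The total deviation is therefore at most

$$C\sum_{l=0}^Jw_l^C\Big(t_l^{1-\frac\eta{\gamma+1}}n^{-\frac\gamma{\gamma+1}}+\mathbf 1_{\gamma>1}\sqrt{\mu^{1-1/\gamma}\,t_l^{\varkappa}/n}\Big),\qquad\varkappa=2-\frac\eta\gamma-\frac{1-1/\gamma}\chi.$$

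Here $1-\eta/(\gamma+1)>0$, and $\varkappa\ne0$ because $\gamma\ne\gamma_*$. The sequences in parentheses are geometric, while $w_l$ grows linearly from either end. So, up to constants, the first sum is bounded by its term $l=0$, and the second by its terms $l=J$ and $l=0$. After division by $\mu^{r+1/2}$, these three terms have orders
$$(\mu^{-E_1}/n)^{\gamma/(\gamma+1)},\qquad(\mu^{-\Lambda_1}/n)^{1/2},\qquad(\mu^{-E_2}/n)^{1/2},$$
where
$$E_1=\Big(1+\frac1\gamma\Big)\Big(r+\frac12-a\chi\Big)+\frac{\eta a\chi}\gamma,\qquad E_2=2r+a-2a\chi+\frac{1-a+\eta a\chi}\gamma.$$
If $r\ge1/2$, then $\max\{E_1,E_2\}=\Lambda_2$. If $r<1/2$, then $2r+a=1$ and $\chi<1/2$ give $E_1,E_2\le\Lambda_2$. Now use $n\ge A\mu^{-\Lambda}$. ■

For $g\in\mathcal H_K$, put $\tilde g=\mu^{-1/2}(T_\omega+\mu)^{1/2}g$. Then

$$\langle\tilde g,\psi(x)\rangle_K=\omega(x)g(x),\qquad\mu\|\tilde g\|_K^2=\|g\|_\omega^2. \tag{16}$$

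**Proposition 3:** If $A$ is large enough, then with probability at least $1-C\delta$,

$$\frac1m\sum_iF(x_i)\le C\Gamma u,\qquad\|g\|_\omega^2\le8\|g\|_z^2+2\mu\|g\|_K^2\quad\text{for all }g\in\mathcal H_K. \tag{17}$$

*Proof:* Proposition 1 and Markov's inequality bound the average of $F$ by $Cu/\delta$. The function $F/R^2$ is bounded by $C$, is $C$-Lipschitz, and has $\bar\rho$-mean at most $C\mu$. So Lemma 2 also bounds the average of $F$ by $CR^2(\mu+n^{-\gamma/(\gamma+1)})$. This proves the first claim.

Let $\Sigma=\int\psi\otimes\psi\,d\bar\rho_X=\mu T_\omega(T_\omega+\mu)^{-1}$, and let $\hat\Sigma=\frac1m\sum_i\psi(x_i)\otimes\psi(x_i)$. By (16) and $\omega\le1$, the second claim follows from

$$\Sigma\preceq4\hat\Sigma+\mu/2. \tag{18}$$

For $r\ge1/2$, Proposition 2 applied to $\psi\otimes\psi$ in Hilbert–Schmidt norm gives (18).

Let $r<1/2$. Since $\Sigma\preceq T_\omega$, (11) provides a projection $P$ onto $d$ leading eigenvectors of $\Sigma$ with
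$$\operatorname{tr}((I-P)\Sigma)\le\delta\mu/64,\qquad\log(d/\delta)\le C\log(e/\delta)\log(e/\mu).$$
With probability $1-\delta$ we have $\frac1m\sum_i\|(I-P)\psi(x_i)\|_K^2\le\mu/64$, and then

$$P\hat\Sigma P\preceq2\hat\Sigma+\mu/32. \tag{19}$$

Put
$$\Theta_i=b^{-2}P\psi(x_i)\otimes P\psi(x_i),\qquad k=\big\lceil(b^{2-\eta}/(\delta\mu))^{1/\gamma}\big\rceil,\qquad\Sigma_k=\frac{b^2}m\sum_i\mathbb E_{i-k}\Theta_i.$$
The increments of $P\psi\otimes P\psi$ are at most $Cb^{2-\eta}D^\eta$. By (2) and Markov's inequality, $\|\Sigma_k-P\Sigma P\|\le\mu/8$ with probability $1-C\delta$.

We use Tropp's consequence of Lieb's theorem [16, Corollary 3.3]: for self-adjoint matrices, with $H$ fixed and $Y$ random,
$$\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}e^{H+\log\mathbb Ee^Y}.$$
Since $0\preceq\Theta_i\preceq I$, we have $\log\mathbb E_{i-k}e^{-\Theta_i}\preceq-\frac12\mathbb E_{i-k}\Theta_i$. Work on the range of $P$, iterate along each residue class modulo $k$, and average the classes by convexity of $\operatorname{tr}\exp$. This gives
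$$\mathbb E\operatorname{tr}\exp\Big(\frac1k\sum_i\big(\tfrac12\mathbb E_{i-k}\Theta_i-\Theta_i\big)\Big)\le d.$$
Hence, with probability $1-\delta$,
$$\Sigma_k\preceq2P\hat\Sigma P+\frac{2b^2k}m\log\frac d\delta.$$
As $b^{2-\eta}\ge\mu$, the last term is at most $C\mu^{1-\Lambda_2}\log(e/\mu)/n$. By (5), this is at most $\mu/8$ for large $A$. Combining these bounds with (19) and $\Sigma\preceq P\Sigma P+\mu/64$ proves (18). ■

## IV. ESTIMATES FOR THE LEARNING RATE

### A. THE UPPER BOUND

*Proof of Theorem 1:* Work on the event of Proposition 3 and on the event of Proposition 2 for $\xi=(y-f_\rho(x))\psi(x)$, whose $\bar\rho$-mean is zero. Put $g=f_{z,\lambda}-f_*$ and $t=\|f_{z,\lambda}\|_K/R$. Since $\lambda R^q=u$, comparison with $f_*$ in (1) gives
$$\|g\|_z^2+ut^q\le Cu+\frac2m\sum_i(y_i-f_*(x_i))g(x_i).$$
Write $y-f_*$ as $\omega(y-f_\rho)$ plus a remainder. The square of the remainder is at most $2F$. By (16), Proposition 2 and (17),
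$$\|g\|_z^2+ut^q\le Cu+CA^{-c}\mu^r\|g\|_\omega+C\sqrt{\Gamma u}\,\|g\|_z.$$
By (12) and (17), $\|g\|_\omega\le C\|g\|_z+C\sqrt u\,(1+t)$. Also $\mu^r\le\sqrt u$ and $t\le1+t^q$. For large $A$ we can absorb the terms in $t$ and $\|g\|_z$, obtaining $\|g\|_z^2+ut^q\le C\Gamma u$. Therefore

$$\|f_{z,\lambda}\|_K\le C\Gamma R,\qquad\mathcal S\le C\Gamma^2u. \tag{20}$$

Together with (9) and Proposition 1, this proves (6) for $r\le1/2$.

Now let $r>1/2$. Then $\omega\equiv1$, $R=1$, $\lambda=\mu$ and $\Gamma\le2$. Since $\|T-T_\omega\|\le C\Delta_m\le C\mu$, (17) gives

$$T+\mu\preceq C(T_\omega+\mu)\preceq C'(T_z+\mu). \tag{21}$$

In particular, (20) gives $\|g\|_{\rho_X}^2\le C\mu$.

Let $S=\frac1m\sum_i(y_i-f_*(x_i))K_{x_i}$, and apply Proposition 2 also to $(y-f_*(x))\psi(x)$. Its mean has norm at most
$$\kappa\int|f_\rho-f_*|\,d\bar\rho_X\le C\Delta_m\le C\mu^{r+1/2},$$
because $f_\rho=f_*$ $\rho_X$-almost everywhere. Hence $\|(T_\omega+\mu)^{-1/2}S\|_K\le C\mu^r$. Operator monotonicity of the power $2r-1\in(0,1]$ and (21) give $T^{2r-1}\preceq C(T_z+\mu)^{2r-1}$. Consequently,

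$$\|(T_z+\mu)^{-1/2}S\|_K\le C\mu^r,\qquad\|(T_z+\mu)^{-1/2}f_*\|_K\le C\mu^{r-1}. \tag{22}$$

If $q=2$ or $f_{z,\lambda}\ne0$, the first-order condition for (1) is
$$(T_z+\mu')g=S-\mu'f_*,\qquad\mu'=\tfrac q2\,\mu\,\|f_{z,\lambda}\|_K^{q-2},$$
with $\mu'=\mu$ when $q=2$. By (20), $\mu'\ge c\mu$, so $\|(T_z+\mu)(T_z+\mu')^{-1}\|\le C$. Thus (21) and (22) give

$$\|g\|_{\rho_X}\le C\|(T_z+\mu)^{1/2}g\|_K\le C\mu^r+C\mu'\mu^{r-1}\mathbf 1_{f_*\ne0}. \tag{23}$$

This settles $q=2$. It also settles $f_*=0$, since in that case $f_{z,\lambda}=0$ would have zero error.

In the remaining case $\|f_\rho\|_{\rho_X}>0$. We may assume that $\mu$ is below a constant depending on a lower bound for this norm, since the error never exceeds $4M^2$. Then $\|g\|_{\rho_X}^2\le C\mu$ implies $\kappa\|f_{z,\lambda}\|_K\ge\frac12\|f_\rho\|_{\rho_X}$. So $\mu'\le C\mu$, and (23) gives $\|g\|_{\rho_X}\le C\mu^r$.

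Truncation does not increase the error. The total failure probability is at most $C\delta$, and replacing $\delta$ by $\delta/C$ changes only the constants. ■

### B. THE LOWER BOUND

*Proof of Theorem 2:* We use Assouad's method [17]. The dependence is placed in the product of the input and the label, where changing it has a small transport cost.

*The kernel.* Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$ and $\alpha_j=j^{1/2-1/p}$. Take the compact set
$$X=\{0,e_0\}\cup\{\pm\alpha_je_j:j\ge1\}$$
with the $\ell^2$ metric, and $K(x,x')=\langle x,x'\rangle$. For a probability measure $\nu$, the operator $T_\nu$ is diagonal, and its entries of index at least $k\ge1$ sum to at most $\alpha_k^2=k\cdot k^{-2/p}$. Hence at most $2k$ entries exceed $k^{-2/p}$. The image of $B_1$ in $L^2_\nu$ is therefore an ellipsoid with semiaxes at most $Cj^{-1/p}$. Such an ellipsoid has entropy at most $C\epsilon^{-p}$ [18], so (3) holds.

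*The parameters.* Put $\mu=\min\{1,(m\delta^{1/\gamma})^{-1/\Lambda}\}$, and let $c_0\le1/2$ be a small constant. Use a row of the table that matches $\Lambda$, taking the first row when $r<1/2$.

| $\Lambda$ | $d$ | $v$ | $v'$ | $h$ |
|---|---|---|---|---|
| $\Lambda_1$ | $\lceil\mu^{-p/2}\rceil$ | $1$ | $1$ | $c_0\mu^r$ |
| $2r+1/\gamma$ | $1$ | $\mu$ | $\mu$ | $c_0\mu^{r-1/2}$ |
| $(r+\frac12)(1+1/\gamma)$ | $1$ | $\mu^{r+1/2}$ | $\mu$ | $c_0$ |

In the first row $\alpha_d\asymp\mu^\chi$, and in the others $\alpha_d=1$. Since $r\ge\chi$, every row satisfies $v\le v'$ and

$$h\le C\alpha_d,\qquad v'd^{-2/p}\asymp\mu,\qquad\frac{v^2h^2}{v'}=c_0^2\mu^{2r},\qquad(v\alpha_d^\eta)^{1/\gamma}\,\frac{vh^2}d\le Cc_0^2\mu^\Lambda. \tag{24}$$

*The process.* Fix signs $\vartheta_j$, $d\le j<2d$. Let $Q_{v,h}$ give mass $\frac v{2d}(1\pm h\vartheta_j)$ to $\pm\alpha_je_j$ for these $j$, and mass $1-v$ to $0$. Put
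$$L=\big\lceil(32\,\delta v\alpha_d^\eta/\beta_0)^{-1/\gamma}\big\rceil.$$
Define a sequence $H_i$ with marginal $Q_{v,h}$ as follows. On an event $\Omega_0$ of probability $8\delta$, cut time into blocks of length $L$ with a uniform random offset, and use one independent draw throughout each block. Off $\Omega_0$, draw the $H_i$ independently.

Independently of this sequence and of each other, take i.i.d. points $H_i'\sim Q_{v',0}$ and i.i.d. uniform signs $\epsilon_i$. By a further independent uniform choice at each time, let $z_i$ be one of
$$(\epsilon_iH_i,\epsilon_i),\qquad(H_i',\epsilon_i),\qquad(e_0,1).$$
This process is strictly stationary.

*Condition (4).* Each point $\pm\alpha_je_j$, $d\le j<2d$, has $\rho_X$-mass $(v+v')/(6d)$, and
$$f_\rho(\pm\alpha_je_j)=\pm\bar h\vartheta_j,\qquad\bar h=\frac{hv}{v+v'}.$$
Also $f_\rho(e_0)=1$ and $f_\rho(0)=0$. At unused points we take uniform labels, so that $f_\rho=0$ there. By (24), $|f_\rho(x)|\le C\|x\|$. Distinct points $x,x'$ of $X$ are at distance at least $\max\{\|x\|,\|x'\|\}$, so $f_\rho$ is $C$-Lipschitz.

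The coordinate functions are eigenfunctions of $L_K$. Coordinate $0$ has eigenvalue $1/3$. By (24), the coordinates $d\le j<2d$ have eigenvalues of order $\mu$, and the component of $f_\rho$ along them has squared norm of order $c_0^2\mu^{2r}$. Thus (4) holds with a fixed $G$.

*Condition (2).* Fix $i$ and $k$. If $k<L$ and $\Omega_0$ occurs, replace $H_i$ by a fresh draw. Otherwise leave it unchanged. The resulting observation $\tilde z_i$ has the law of $z_i$ and is independent of $\mathcal F_{i-k}$. Its label equals $y_i$. Its input differs from $x_i$ by at most $2\alpha_d$, and differs at all with probability at most $16\delta v\mathbf 1_{k<L}$. Hence
$$\tau_\eta(k)\le\mathbb E D(z_i,\tilde z_i)^\eta\le32\,\delta v\alpha_d^\eta\,\mathbf 1_{k<L}\le\beta_0k^{-\gamma}.$$

*The testing bound.* Conditionally on $\Omega_0$, the sample is obtained from $\lceil m/L\rceil+1$ independent draws from $Q_{v,h}$ by a randomization that does not depend on $\vartheta$. Changing one sign $\vartheta_j$ gives Kullback–Leibler divergence
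$$\frac{vh}d\log\frac{1+h}{1-h}\le\frac{3vh^2}d$$
per draw. By (24) and $m\delta^{1/\gamma}\le\mu^{-\Lambda}$, the total divergence is at most $Cc_0^2$. For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$.

Let $\vartheta$ be uniform, and estimate $\vartheta_j$ by the sign of $\hat f(\alpha_je_j)$. Given $\Omega_0$, each estimate is wrong with probability at least $1/4$. Therefore at least $d/8$ of them are wrong with conditional probability at least $1/7$. On this event,
$$\|\hat f-f_\rho\|_{\rho_X}^2\ge(v+v')\bar h^2/48\ge c\mu^{2r}.$$
Its unconditional probability is at least $8\delta/7>\delta$, so some $\vartheta$ satisfies (8).

*The $\beta$-mixing case.* For $\eta=0$ and $\delta=1/8$ we remove the random offset, which would retain memory. Let $(H_i)$ instead be the stationary Markov chain that redraws from $Q_{v,h}$ with probability $1/L'$ at each step and otherwise stays put, where $L'=\max\{1,c_1v^{-1/\gamma}\}$. Two copies with independent stationary starts and common redraws differ at time $k$ with probability at most $2v(1-1/L')^k$, and they stay equal once they meet. Thus
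$$\beta(k)\le2v(1-1/L')^k\le\beta_0k^{-\gamma}$$
for a small constant $c_1$. Conditioning on the redraw times bounds the divergence by $3(1+m/L')vh^2/d\le Cc_0^2$, so the testing bound is unchanged. ■

## V. CONCLUSION AND FURTHER DISCUSSION

For $1/2\le r\le1$, algorithm (1) attains the minimax exponent on the whole scale (2), from total variation to Wasserstein dependence, for every $\gamma>0$ and $1\le q\le2$. For $\gamma\notin\{1,\gamma_*\}$ and negligible drift, the upper and lower bounds agree up to constants at fixed confidence, and up to the factor $\log^\theta(e/\delta)$ jointly in $m$ and $\delta$.

For $r<1/2$, Theorem 1 always improves the exponent of [1], but Theorem 2 shows optimality only when $r\ge\chi$ and $\Lambda_1\ge\Lambda_2$. The rest of that range is not settled here. Neither are the logarithmic factors at $\gamma=1$ and $\gamma=\gamma_*$, or the sharpness of the drift term. Finally, the choice of $\lambda$ uses the parameters of the problem, and a data-driven choice under (2) would be of interest.
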